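# CONVEX STRUCTURE OF DEFINABLE SETS AND REGULAR SETS VIA SECOND-ORDER SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C\subset\mathbb R^n$ be closed and definable in an o-minimal structure (for instance, semialgebraic). We prove that if the limiting second-order subdifferential of its indicator function is everywhere positive semidefinite, then $C$ is a finite union of closed convex sets. Such a set is convex exactly when its smooth part is connected. Without definability, we prove that local convexity is equivalent to positive semidefiniteness together with normal (Clarke) regularity. This holds for all closed sets in $\mathbb R^n$. With the mixed second-order subdifferential, it also holds for closed compactly epi-Lipschitzian sets in Asplund spaces, and for closed connected sets with nonempty interior in reflexive spaces. A convexity criterion for regular Lipschitz functions on closed connected regular subsets of $\mathbb R^n$ follows.

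*2020 Mathematics Subject Classification.* 49J52, 49J53, 52A20, 03C64.

*Key words and phrases.* Second-order subdifferential, indicator function, definable set, finite convex decomposition, normal regularity, local convexity.

## 1. Introduction

Mordukhovich's second-order subdifferential $\partial^2 f$ is a coderivative of the subgradient mapping of $f$ [17, Def. 1.118]. Applied to the indicator function $\delta_C$, it gives every closed set $C$ a substitute for the second fundamental form. In finite dimensions, $\partial^2f$ is positive semidefinite whenever $f$ is convex and lower semicontinuous [20].

The converse has been established for several classes of functions: $C^{1,1}$ and piecewise linear [3], $C^1$ [4], piecewise $C^2$ [6], lower-$C^2$ [5], and weakly convex [18]. The introduction of [18] also describes a result of Nadi and Zafarani on lower-$C^1$ functions. The converse fails for general Lipschitz functions [4]. The related coderivative tests for variational convexity in [13, 15] assume prox-regularity.

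Chieu, Yao, and Yen [7] asked how much of the convexity of $C$ is captured by the positive semidefiniteness of $\partial^2\delta_C$. They derived local convexity when $C$ has a regular $C^2$ boundary. They also treated local epigraphs of $C^1$ or piecewise $C^2$ functions, with the second-order condition imposed on the representing function. More recently, Phat and Rockafellar [19] characterized the local convexity of any closed set in $\mathbb R^n$ by the variational convexity of $\delta_C$, and deduced criteria from this. Variational convexity is a two-point property that includes prox-regularity. It does not follow from the positive semidefiniteness of $\partial^2\delta_C$, even for unions of polyhedral cones (Example 3.10).

We give two answers to the question of [7]. Neither assumes a representation of the boundary, prox-regularity, or hypomonotonicity.

The first answer describes what the second-order condition alone does to a definable set. A closed definable set in $\mathbb R^n$ satisfying it is a *finite union of closed convex sets*, and each component of its interior is convex. The set is convex if and only if its smooth part is connected (Theorem 3.5).

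The second answer identifies the first-order condition that is missing for general sets. A closed set in $\mathbb R^n$ is locally convex *if and only if it is normally regular and $\partial^2\delta_C$ is positive semidefinite* (Theorem 3.7). The main difficulty is that a regular set can have tangent branches of different dimensions. With the mixed second-order subdifferential, the characterization extends to compactly epi-Lipschitzian sets in Asplund spaces (Theorem 3.8). It also extends to connected sets with nonempty interior in reflexive spaces (Theorem 3.9).

Sect. 2 collects the tools and proves the necessity of the second-order condition. Sect. 3 contains the theorems on sets, followed by examples showing that their hypotheses cannot be omitted. Sect. 4 treats regular Lipschitz functions on closed connected regular subsets of $\mathbb R^n$, which may have empty interior.

## 2. Preliminaries

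Throughout, $C$ is a nonempty closed subset of a real Banach space $X\subset X^{**}$. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$. For $x\in\Omega\subset X$ and $\varepsilon\ge 0$, put
$$\widehat N_\varepsilon(x;\Omega)=\Big\{v\in X^*:\ \limsup_{y\to x,\ y\in\Omega}\frac{\langle v,y-x\rangle}{\|y-x\|}\le\varepsilon\Big\}.$$
The Fréchet normal cone is $\widehat N=\widehat N_0$. The limiting normal cone $N(x;\Omega)$ consists of the weak\* limits of sequences $v_k\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k\to x$ and $\varepsilon_k\downarrow0$. For the set $C$ we write $\widehat N(x)$ and $N(x)$, and we denote the graphs of these mappings by $\widehat G$ and $G$. The set $C$ is *(normally) regular* at $x$ if $N(x)=\widehat N(x)$. Convex sets are regular.

Let $\widehat\partial f$ and $\partial f$ be the corresponding subdifferentials, so that $\partial\delta_C=N(\cdot)$. The *limiting second-order subdifferential* is
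$$\partial^2f(x,v)(u)=\{z\in X^*:\ (z,-u)\in N((x,v);\operatorname{gph}\partial f)\},\qquad u\in X^{**}.$$
The *mixed* one, $\partial^2_Mf$, is obtained by requiring norm convergence of the second components of the approximating $\varepsilon$-normals. The two coincide in finite dimensions. We call either of them *positive semidefinite (PSD)* on an open set $O$ if $\langle z,u\rangle\ge0$ for all its values $z$ with $x\in O$, $v\in\partial f(x)$, and $u\in X$.

The sufficiency proofs use only a formally weaker condition.

**Definition 2.1.** A multifunction $\Phi:X\rightrightarrows X^*$ has *property* (P) on an open set $O$ if
$$x\in O,\quad u\in X,\quad (z,-u)\in\widehat N((x,v);\operatorname{gph}\Phi)\quad\Longrightarrow\quad\langle z,u\rangle\ge0 .$$
The set $C$ has (P) on $O$ if $N(\cdot)$ does. When $O$ is not mentioned, $O=X$.

In $\mathbb R^n$, property (P) passes to limiting normals, so it is equivalent to $\partial^2\delta_C$ being PSD. It is invariant under invertible affine changes of coordinates. If $C$ lies locally in an affine subspace $A$ parallel to $E$, then $N(x)$ is the direct sum of $E^\perp$ and the normal cone computed in $A$. Hence (P) passes to $C$ viewed as a subset of $A$.

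We use the following known results.

**(F1)** In $\mathbb R^n$, the graph $G$ is the closure of $\widehat G$, and $\widehat N(x)$ is the polar of the contingent cone $T(x)$. If $C$ is regular at $x$, then $T(x)$ is convex and $T(x)\subset\liminf_{y\to x,\,y\in C}T(y)$ [22, Chap. 6, especially Cor. 6.29].

**(F2)** *Fuzzy sum rule* ([12]; see also [17, Theorem 2.33]). Let $f_1,f_2$ be lower semicontinuous on an Asplund space, let $v\in\widehat\partial(f_1+f_2)(x)$, and let $V$ be a weak\* neighborhood of $0$. Then $v\in\widehat\partial f_1(x_1)+\widehat\partial f_2(x_2)+V$ for some $x_1,x_2$ arbitrarily close to $x$. If $f_1$ is locally Lipschitz, $V$ may be a norm neighborhood.

**(F3)** *Viability* [1, Chap. 3]. Let $\Omega\subset\mathbb R^n$ be locally compact, and let $D$ be a compact convex set meeting the contingent cone of $\Omega$ at every point. Then every point of $\Omega$ is the initial point of a local solution of $\dot\gamma\in D$ that stays in $\Omega$.

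**(F4)** *Drop theorem* [8]. Let $\Omega$ be closed in a Banach space, let $s\in\Omega$, and let $B$ be a closed ball at positive distance from $\Omega$. Then some $s'\in\Omega\cap\operatorname{conv}(B\cup\{s\})$ satisfies $\Omega\cap\operatorname{conv}(B\cup\{s'\})=\{s'\}$.

The next statement is a Banach space version of the necessary condition in [20].

**Proposition 2.2.** *If $f$ is proper, lower semicontinuous, and convex on a Banach space, then $\partial_M^2f$ is PSD.*

*Proof.* Let $u\in X$ and $z\in\partial^2_Mf(x,v)(u)$. Enlarging the $\varepsilon_k$ in the definition, we obtain
$$(z_k,-u)\in\widehat N_{\varepsilon_k}((x_k,v_k);\operatorname{gph}\partial f),\qquad z_k\xrightarrow{w^*}z,\qquad\varepsilon_k\to0 .$$
Let $R\ge1$ bound $\|u\|$ and all $\|z_k\|$. Fix $k$ and $t\in(0,1)$. Apply Ekeland's principle and the convex sum rule to
$$y\mapsto f(y)-\langle v_k+tz_k,y\rangle+\tfrac12\|y-x_k+tu\|^2,$$
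which is bounded below. This gives $(x_k+a,v_k+b)\in\operatorname{gph}\partial f$ such that, with $w=a+tu$,
$$\|b-tz_k+j\|\le t^2\quad\text{for some } j\in X^* \text{ with } \|j\|=\|w\|,\ \langle j,w\rangle=\|w\|^2 .$$
Monotonicity gives $0\le\langle b,a\rangle\le-\|w\|^2+3Rt\|w\|+2R^2t^2$. Hence $\|w\|\le4Rt$ and $\|a\|+\|b\|\le11Rt$. Moreover, $\langle b-tz_k,a+tu\rangle\le4Rt^3$, so
$$t^2\langle z_k,u\rangle\ge-t\big(\langle z_k,a\rangle-\langle b,u\rangle\big)-4Rt^3 .$$
Dividing by $t^2$ and letting $t\downarrow0$ yields $\langle z_k,u\rangle\ge-11R\varepsilon_k$. Now let $k\to\infty$. □

**Remark 2.3.** In infinite dimensions one cannot replace $\partial^2_M$ by $\partial^2$ here, even in a Hilbert space, contrary to a remark in [7, Sect. 1]; compare [16]. Let $C$ be the nonnegative cone of $L^2[0,1]$, and let characteristic functions $\chi_k$ converge weakly to $1/2$. Put $(x_k,v_k)=\frac1k(1-\chi_k,-\chi_k)\in G$. For $(x,v)\in G$, complementarity gives
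$$\langle\chi_k,x-x_k\rangle\le k\|x-x_k\|\,\|v-v_k\|,\qquad \langle1-\chi_k,v-v_k\rangle\le0 .$$
Thus $(2\chi_k,2-2\chi_k)\in\widehat N((x_k,v_k);G)$, and therefore $1\in\partial^2\delta_C(0,0)(-1)$.

## 3. Convexity of Sets

In Subsections 3.1–3.3, $X=\mathbb R^n$ with the Euclidean norm.

### 3.1. Stationary points of the distance

Denote by
$$S(p)=\{x\in C:\ p-x\in N(x)\}$$
the set of stationary points of $\|\cdot-p\|^2$ on $C$. Let $D[a,b]=\{x:\langle x-a,b-x\rangle\ge0\}$ be the closed ball with diameter $[a,b]$. Our basic tool combines Minty's change of variables with the penalization argument behind the coderivative criterion for Lipschitz continuity; see [22, Chaps. 9 and 12] for these ideas.

**Lemma 3.1.** *Let $\Phi:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph and property* (P) *on $O$. If $v_0\in\Phi(x_0)$ and $D[x_0,p-v_0]\subset O$, then*
$$p-x\in\Phi(x)\quad\text{for some } x\in D[x_0,p-v_0].\tag{3.1}$$
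*Conversely, if* (3.1) *holds for all $(x_0,v_0)\in\operatorname{gph}\Phi$ and all $p$, then $\Phi$ has* (P) *on $\mathbb R^n$.*

*Proof.* For $\lambda>1$, let $(x,v)$ minimize the coercive function
$$\Psi(x,v)=\|x-v-x_0+v_0\|+\lambda\|x+v-p\|$$
over $\operatorname{gph}\Phi$. Then
$$\|2x-(x_0+p-v_0)\|\le\Psi(x,v)\le\Psi(x_0,v_0)=\lambda\|p-v_0-x_0\|.$$
So $x$ lies in the concentric $\lambda$-dilate of $D[x_0,p-v_0]$, which is contained in $O$ for $\lambda$ near $1$.

If $x+v\ne p$, Fermat's rule gives a limiting normal $(z,-u)=-(\lambda\alpha+\beta,\lambda\alpha-\beta)$ to the graph, with $\|\alpha\|=1$ and $\|\beta\|\le1$. Then $\langle z,u\rangle=\|\beta\|^2-\lambda^2<0$, contrary to (P). Thus $x+v=p$, and (3.1) follows by letting $\lambda\downarrow1$.

Conversely, let $(z,-u)$ be a Fréchet normal to the graph at $(x_0,v_0)$. Apply (3.1) with $p=x_0+v_0+t(z-u)$, $t>0$. We get a point $(x_0+a,v_0+b)$ of the graph with $a+b=t(z-u)$ and $\langle a,b\rangle\ge0$. In particular $a,b=O(t)$. From $\langle b-tz,a+tu\rangle=-\|a+tu\|^2\le0$ we obtain
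$$t^2\langle z,u\rangle\ge-t\big(\langle z,a\rangle-\langle b,u\rangle\big)\ge-o(t^2).\qquad\square$$

In particular, if $C$ has (P), then
$$\operatorname{dist}(x,S(q))\le\|p-q\|\qquad\text{for all } p,q \text{ and } x\in S(p).\tag{3.2}$$

**Lemma 3.2.** *Suppose that $C$ has* (P) *on $B(y,r)$ and $S(y)\cap B(y,r)\subset\{y\}$. Then every $x\in C\cap B(y,r)$ satisfies $[y,x]\subset C$ and $\langle v,y-x\rangle\le0$ for all $v\in N(x)$.*

*Proof.* Suppose $\langle v,y-x\rangle>0$. For small $s>0$, the ball $D[x,y-sv]$ lies in $B(y,r)$ and does not contain $y$. It meets $S(y)$ by Lemma 3.1, a contradiction.

Now put $q_t=y+t(x-y)$ and $h(t)=\frac12\operatorname{dist}^2(q_t,C)$. Let $t\in(0,1)$ be a point of differentiability of $h$, and let $x'$ be a nearest point to $q_t$ in $C$. Then $\|x'-y\|\le\|x-y\|<r$ and $q_t-x'\in N(x')$. Hence
$$th'(t)=\langle q_t-x',q_t-y\rangle=\|q_t-x'\|^2+\langle q_t-x',x'-y\rangle\ge0 .$$
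Since $h$ is Lipschitz and nonnegative on $[0,1]$ with $h(1)=0$, it vanishes there. □

**Lemma 3.3.** *Let $C$ have* (P) *on a neighborhood of $\bar x\in C$.*

(i) *If $T(\bar x)=E$ is a linear subspace and $N(\bar x)=E^\perp$, then $C$ coincides with $\bar x+E$ near $\bar x$.*

(ii) *If some $e$ satisfies $\langle v,e\rangle<0$ for all $v\in N(\bar x)\setminus\{0\}$, then $C\cap B(\bar x,r)$ is convex with nonempty interior for small $r>0$.*

*Proof.* (i) Suppose that points $x_j\in S(\bar x)\setminus\{\bar x\}$ tend to $\bar x$. A cluster point $w$ of $(x_j-\bar x)/\|x_j-\bar x\|$ is then a unit vector with $w\in E$ and $-w\in E^\perp$, which is impossible. By Lemma 3.2, $C$ is locally star-shaped at $\bar x$, so it lies locally in $\bar x+T(\bar x)=\bar x+E$. If points of $(\bar x+E)\setminus C$ tended to $\bar x$, projecting them onto $C$ would produce unit normals in $E$. In the limit, $N(\bar x)\cap E\ne\{0\}$, which is again impossible.

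(ii) We may assume $\bar x\in\partial C$. The Clarke tangent cone at $\bar x$ has $e$ in its interior. By [21], after a linear change of coordinates, $C$ coincides near $\bar x$ with the epigraph of a Lipschitz function $g$ on $\mathbb R^{n-1}$. Rescale the last coordinate so that the Lipschitz constant is at most $1/2$. Let this representation and (P) hold on $B(\bar x,3r)$.

Take $y\in C\cap B(\bar x,r)$, and suppose $x\in S(y)\cap B(y,2r)$ with $x\ne y$. Then $x=(\xi,g(\xi))$ and $y=x+\lambda(\eta,-1)$, where $\lambda>0$ and $\|\eta\|\le1/2$. But $g(\xi+\lambda\eta)>g(\xi)-\lambda$, so $y\notin C$, a contradiction. Lemma 3.2 now shows that $[y,x]\subset C$ for all $x\in C\cap B(\bar x,r)$. □

Call $x\in C$ *flat* if $C$ coincides near $x$ with an affine subspace. A *cell* is a connected component of the set of flat points. A cell $U$ is open both in $C$ and in its affine hull. If $E_U$ is the linear subspace parallel to that hull, the closedness of $G$ gives
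$$E_U^\perp\subset N(x)\qquad\text{for all } x\in\overline U.\tag{3.3}$$

### 3.2. Definable sets

We start with the interior of $C$. Here it suffices that nonregular normals be negligible. The use of the boundary distance to detect convexity is classical; see [14, Sect. 2.1].

**Theorem 3.4.** *Let $C\subset\mathbb R^n$ have* (P) *on an open convex set $O$, and suppose that*
$$I=\{x+v:\ x\in C\cap O,\ v\in N(x)\setminus\widehat N(x)\}$$
*has Lebesgue measure zero. Then each connected component $U$ of $O\cap\operatorname{int}C$ is convex.*

*Proof.* Assume $U\ne\mathbb R^n$. The function $d=\operatorname{dist}(\cdot,\mathbb R^n\setminus U)$ is locally semiconcave on $U$. By Alexandrov's theorem, it has a second-order expansion at almost every $p\in U$. Fix such a point $p\notin I$. It has a unique nearest point $x_0$ outside $U$. Put
$$w=\frac{p-x_0}{d(p)},\qquad H=\{y:\langle w,y-x_0\rangle\ge0\}.$$

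We claim that $U\subset H$ near $x_0$. If $x_0\notin O$, this holds because the convex set $O$ contains $B(p,d(p))$.

Suppose $x_0\in O$. Then $\overline B(p,d(p))\subset O\cap C$, and $x_0$ is the only point of $\partial C$ in this ball. Clearly $p-x_0\notin\widehat N(x_0)$. Since $p\notin I$, we get $x_0\notin S(p)$. As $G$ is closed, there is $r>d(p)$ such that, for all $y$ near $p$,
$$x_0\in B(y,r)\subset O,\qquad S(y)\cap B(y,r)\cap\partial C=\emptyset .$$
The only interior point of $C$ that can belong to $S(y)$ is $y$. So Lemma 3.2 gives $\langle v,y-x_0\rangle\le0$ for all $v\in N(x_0)$ and all $y$ near $p$. Hence Lemma 3.3(ii) applies at $x_0$ with $e=w$. Thus $C$ is locally convex at its boundary point $x_0$ and has a local supporting half-space there. That half-space must be $H$, and the claim follows.

Consequently, $d(y)\le\langle w,y-x_0\rangle$ for $y$ near $p$, with equality at $p$. So $\nabla^2d\preceq0$ almost everywhere in $U$. By semiconcavity, the singular part of the distributional Hessian of $d$ is also negative semidefinite [11, Sects. 6.3–6.4]. Therefore $d$ is locally concave on $U$.

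For $\varepsilon>0$, the set $\{d\ge\varepsilon\}$ is closed and locally convex, so its components are convex by Tietze's theorem [23]. Any two points of $U$ are joined by a path in $U$. They therefore lie in one such component when $\varepsilon$ is small. □

Fix an o-minimal structure on the real field; semialgebraic sets are the basic example. We use the following standard facts [9].

- A definable set has finitely many components, all definable, and a finite partition into definable $C^1$ manifolds.
- A nonempty definable set $\Omega$ satisfies $\dim(\overline\Omega\setminus\Omega)<\dim\Omega$.
- The fiber dimension formula holds, and the finite fibers of a definable map have bounded cardinality.

The *smooth part* of $C$ is the set of points near which $C$ is a $C^1$ submanifold without boundary, of any dimension. It is dense in $C$ when $C$ is definable.

**Theorem 3.5.** *Let $C\subset\mathbb R^n$ be closed and definable.*

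(i) *If $\partial^2\delta_C$ is PSD, then $C$ is a finite union of closed convex sets, and every component of $\operatorname{int}C$ is convex.*

(ii) *The set $C$ is convex if and only if $\partial^2\delta_C$ is PSD and the smooth part of $C$ is connected.*

*Proof.* The "only if" part of (ii) follows from Proposition 2.2, since the smooth part of a convex set is its relative interior. From now on, assume (P).

*Step 1. Finiteness.* Partition $C$ into finitely many $C^1$ manifolds. Over each of them, $\widehat G$ lies in the normal bundle, so $\dim\widehat G\le n$; compare [10]. By (F1),
$$\dim G\le n,\qquad \dim(G\setminus\widehat G)<n.\tag{3.4}$$
Thus every closed definable set satisfies the measure hypothesis of Theorem 3.4. This proves the assertion about $\operatorname{int}C$.

By (3.4), there is $m$ such that $\#S(p)\le m$ for a dense set of points $p$. By (3.2), this bound holds for every $p$.

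By Lemma 3.3(i), the smooth part of $C$ is the set of flat points. This set is definable and dense, so there are finitely many cells and their closures cover $C$. If there is only one cell, Theorem 3.4 applied in its affine hull shows that $C$ is convex. This proves (ii).

Let $\mathcal A$ be the finite family of affine hulls of cells. For $A\in\mathcal A$, let $P_A$ be the union of the closures of the cells with affine hull $A$. We show, by downward induction on $\dim A$, that $P_A$ is a finite union of definable closed convex sets with affine hull $A$. Fix $A$ and assume this for all larger dimensions. We may suppose that $\dim A\ge1$ and $0\in A$.

*Step 2. For $A'\in\mathcal A\setminus\{A\}$, the set $P_A\cap P_{A'}$ is covered by finitely many hyperplanes of $A$.*

This is clear if $\dim A'\le\dim A$. Otherwise, by the induction hypothesis, it suffices to cover $Y=P_A\cap K$, where $K\subset C$ is a definable closed convex set with $K\not\subset A$. Suppose that $Y$ cannot be covered.

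For $y\in Y$, the affine hull of $Y\cap B(y,r)$ is independent of $r$ for small $r$; call it $L(y)$. We have $L(y')\subset L(y)$ for $y'\in Y$ near $y$. Hence $L$ is locally constant on a definable, relatively open, dense subset of $Y$. On this subset $L$ takes finitely many values, and one of them must be $A$. So there is a nonempty relatively open set $Y'\subset Y$ on which $L=A$.

The set
$$\Lambda=\{\ell\in A^\perp:\ \langle\ell,x\rangle>0\text{ for some }x\in K\}$$
is nonempty and open in $A^\perp$. The convexity of $K$ gives
$$\ell\notin\widehat N(a)\qquad\text{for all } a\in K\cap A,\ \ell\in\Lambda.\tag{3.5}$$
On the other hand, (3.3) shows that $y\in S(y+\ell)$ for $(y,\ell)\in Y'\times\Lambda$.

Choose $(y_0,\ell_0)\in Y'\times\Lambda$ maximizing $\#S(y+\ell)$. Choose $\varepsilon>0$ so that the balls $B(x,4\varepsilon)$ with $x\in S(y_0+\ell_0)$ are disjoint. Put $Y_0=Y'\cap B(y_0,\varepsilon)$ and $\Lambda_0=\Lambda\cap B(\ell_0,\varepsilon)$. For $(y,\ell)\in Y_0\times\Lambda_0$, the set $S(y+\ell)$ meets each of these balls by (3.2). By maximality, it meets each of them exactly once. Thus
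$$S(y+\ell)\cap B(y_0,4\varepsilon)=\{y\}\qquad\text{for } (y,\ell)\in Y_0\times\Lambda_0.\tag{3.6}$$

Let $a=\sum t_iy_i$ be a convex combination of points of $Y_0$, and let $\ell\in\Lambda_0$. By (3.2), there is $x\in S(a+\ell)\cap B(y_0,2\varepsilon)$. Apply Lemma 3.1 to the pair $(x,a+\ell-x)\in G$ with $p=y_i+\ell$. It yields a point of $S(y_i+\ell)$ in
$$D[x,\,x+y_i-a]\subset B(y_0,4\varepsilon).$$
By (3.6), this point is $y_i$. Hence $\langle y_i-x,x-a\rangle\ge0$ for every $i$. Averaging gives $-\|x-a\|^2\ge0$. So $x=a$, that is, $\ell\in N(a)$.

In view of (3.5), we have shown that
$$(\operatorname{conv}Y_0)\times\Lambda_0\subset G\setminus\widehat G .$$
The left side has nonempty interior in the $n$-dimensional space $A\times A^\perp$. This contradicts (3.4).

*Step 3. The decomposition.* Remove from $A$ all the hyperplanes found in Step 2. What remains is a finite union of convex polyhedral sets $O$, open in $A$. Near each point of $P_A\cap O$, the sets $C$ and $P_A$ coincide. So $P_A$, as a closed definable subset of $A$, has (P) on $O$.

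By Theorem 3.4, the finitely many components of $O\cap\operatorname{int}_AP_A$ are convex. Their union, taken over all $O$, is dense in $P_A$. Their closures give the required decomposition of $P_A$. This completes the induction and the proof of (i). □

### 3.3. Regular sets in finite dimensions

We need a variant of Tietze's theorem in which only some boundary points are tested. Call a point $x$ *accessible* from an open set $U$ if there is an open ball $B$ with $x+t(B-x)\subset U$ for all $t\in(0,1]$.

**Lemma 3.6.** *Let $U$ be a nonempty connected open subset of a Banach space. Suppose that each accessible point $x\in\partial U\cap\operatorname{conv}U$ admits $r>0$ for which $U\cap B(x,r)$ is convex. Then $U$ is convex.*

*Proof.* The set $W=\{(a,b):[a,b]\subset U\}$ is open and nonempty. Suppose $W\ne U\times U$. Then $W$ has a boundary point in the connected set $U\times U$. Apply (F4) to the complement of $W$, this boundary point, and a small ball in $W$ close to it. We obtain a point $(a,b)\in(U\times U)\setminus W$ that is accessible from $W$, say through $B(a',\rho)\times B(b',\rho)$.

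Each point $(1-s)a+sb$ of $[a,b]$ is then accessible from $U$ through $B((1-s)a'+sb',\rho)$. In particular, $[a,b]\subset\overline U$. Let $x$ be the first point of $[a,b]$ outside $U$, and choose $r$ with $U\cap B(x,r)$ convex. The point $x$ lies strictly between a point of this open convex set and a point of its closure. Hence $x\in U$, a contradiction. □

**Theorem 3.7.** *Let $C\subset\mathbb R^n$ be closed and let $O$ be open and convex. If $C$ is regular at every point of $C\cap O$ and has* (P) *on $O$, then the components of $C\cap O$ are convex and relatively open.*

*Consequently, $C$ is locally convex if and only if it is regular and $\partial^2\delta_C$ is PSD. It is convex if and only if, in addition, it is connected.*

*Proof.* By Proposition 2.2, only the first assertion needs proof. In this proof, cells are the components of the set of flat points lying in $O$. Regularity and (3.3) give
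$$T(x)\subset E_U\qquad\text{for every cell } U \text{ and } x\in\overline U\cap O.\tag{3.7}$$

Put $k(x)=\dim\operatorname{span}T(x)$. A *block* is a convex subset of $C\cap O$ that is both open and closed in $C\cap O$. On a block, $k(\cdot)$ equals the dimension of the block. We prove by downward induction on $k$ that each $\bar x\in C\cap O$ with $k(\bar x)=k$ lies in a block. Assume this for all larger values of $k$.

*Step 1. If $k(\bar x)=k$, then $C$ is locally convex around $\bar x$.*

Let $E=\operatorname{span}T(\bar x)$, and take $e$ in the relative interior of $T(\bar x)$. Then $\langle v,e\rangle<0$ for all nonzero $v\in N(\bar x)\cap E$. By (F1), there are $\rho,r>0$ with $B(\bar x,3r)\subset O$ such that, for all $x\in C\cap B(\bar x,3r)$,
$$\langle v,e\rangle\le-2\rho\|v\|\quad\forall v\in N(x)\cap E,\qquad T(x)\cap\overline B(e,\rho)\neq\emptyset.\tag{3.8}$$

Put $\tau=r/(\|e\|+\rho)$. By an *arc* we mean a Lipschitz curve $\gamma:[0,\tau]\to C$ with $\gamma(0)\in\overline B(\bar x,r)$ and $\dot\gamma\in\overline B(e,\rho)$ almost everywhere. Arcs stay in $\overline B(\bar x,2r)$, and they form a compact set under uniform convergence. By (F3) and continuation, an arc starts from every point of $C\cap\overline B(\bar x,r)$.

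Consider an arc $\gamma$ with $k(\gamma(t))\le k$ for at least one $t$. It cannot meet a block of dimension greater than $k$, because it would then lie entirely in that block. So the induction hypothesis gives $k(\gamma(t))\le k$ for all $t$.

Let $x=\gamma(t)$ with $t>0$. Backward difference quotients yield $e'\in\overline B(e,\rho)$ with $-e'\in T(x)$. For $v\in N(x)\cap E$, regularity and (3.8) give
$$0\le\langle v,e'\rangle\le-\rho\|v\|,$$
so $v=0$. Thus the orthogonal projection of the convex cone $T(x)$ onto $E$ has trivial polar in $E$, and hence equals $E$. Since $k(x)\le\dim E$, the projection is injective on $\operatorname{span}T(x)$. It follows that $T(x)$ is a $k$-dimensional subspace, and $x$ is flat by Lemma 3.3(i).

Therefore $\gamma((0,\tau])$ lies in a single $k$-dimensional cell $U_\gamma$. If $\gamma(0)=\bar x$, then (3.7) shows that the affine hull of $U_\gamma$ is $\bar x+E$.

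Suppose now that points $x_j\in C\setminus(\bar x+E)$ tend to $\bar x$. Choose arcs $\gamma_j$ starting at $x_j$. We may assume that they converge to an arc $\gamma$ starting at $\bar x$. Since $U_\gamma$ is open in $C$, we have $\gamma_j(\tau)\in U_\gamma$ for large $j$. The preceding argument then applies to $\gamma_j$ and gives $U_{\gamma_j}=U_\gamma$. So $x_j\in\overline{U_\gamma}\subset\bar x+E$, a contradiction.

Hence $C\subset\bar x+E$ near $\bar x$. Lemma 3.3(ii), applied in $\bar x+E$, completes Step 1.

*Step 2. The point $\bar x$ lies in a block.*

By Step 1, $\bar x\in\overline U$ for some $k$-dimensional cell $U$. Let $x\in\overline U\cap O$ be accessible from $U$ within the affine hull of $U$. Then $k(x)=k$ by (3.7). By Step 1 applied at $x$, the set $Q=C\cap B(x,r')$ is convex for some ball $B(x,r')\subset O$. The flat points in $Q$ form its relative interior, which is connected and meets $U$. Thus
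$$U\cap B(x,r')=\operatorname{ri}Q,\qquad Q\subset\overline U.\tag{3.9}$$
Since $\operatorname{conv}U\subset O$, Lemma 3.6 shows that $U$ is convex. Every point of $\overline U$ is therefore accessible from $U$. By (3.9), $\overline U\cap O$ is open in $C$. It is thus a block containing $\bar x$. □

### 3.4. Regular sets in infinite dimensions

Recall from [2] that $C$ is *compactly epi-Lipschitzian* around $\bar x$ if there are a compact set $Q$, a number $\sigma>0$, and an open ball $W$ centered at $\bar x$ such that
$$(C\cap W)+t\overline B(0,\sigma)\subset C+tQ\qquad(0<t<\sigma).$$
This covers all closed sets in finite dimensions and all epi-Lipschitzian sets. It implies $\sigma\|v\|\le\max_{q\in Q}\langle v,q\rangle$ for all Fréchet normals $v$ at points of $C\cap W$. Covering $Q$ by finitely many balls of radius $\sigma/2$, we find a finite-dimensional subspace $F\subset X$ and $M>0$ such that
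$$\|v\|\le M\,\|v|_F\|\qquad\text{for all } x\in C\cap W,\ v\in\widehat N(x).\tag{3.10}$$

**Theorem 3.8.** *Let $X$ be an Asplund space. Suppose that the closed set $C$ is compactly epi-Lipschitzian around $\bar x\in C$, or merely satisfies* (3.10) *on a ball $W$ centered at $\bar x$. The following are equivalent:*

(i) *$C$ is locally convex around $\bar x$.*

(ii) *On a neighborhood of $\bar x$, the set $C$ is regular and $\partial_M^2\delta_C$ is PSD.*

(iii) *On a neighborhood of $\bar x$, the set $C$ is regular and has* (P).

*Proof.* Proposition 2.2 gives (i)⇒(ii), and (ii)⇒(iii) is immediate. Assume that $\bar x=0$ and that (iii) holds on $W$.

*Step 1. Finite-dimensional sections inherit the hypotheses.* Applying (F2) to two indicator functions gives the following rule.

(R) Let $\Omega$ be a locally closed subset of an Asplund space, and let $Z$ be a finite-dimensional subspace. If $\zeta\in Z^*$ is a Fréchet normal to $\Omega\cap Z$ at $s$, then there are $s_j\to s$ and $\zeta_j\in\widehat N(s_j;\Omega)$ with $\zeta_j|_Z\to\zeta$.

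Let $Y\supset F$ be a finite-dimensional subspace, and put
$$\Gamma=\{(x,v|_Y):\ x\in C\cap W,\ v\in N(x)\}\subset X\times Y^* .$$
This set is closed in $W\times Y^*$. Indeed, suppose that $(x_j,v_j|_Y)$ converges in $W\times Y^*$. By regularity, the $v_j$ are Fréchet normals, and they are bounded by (3.10). As $X$ is Asplund, a subsequence converges weak\* to a limiting normal.

By (R) and the closedness of $\Gamma$, the graph over $W$ of the Fréchet normal cone mapping of $C\cap Y$, computed in $Y$, lies in $\Gamma\cap(Y\times Y^*)$. The reverse inclusion holds because $C$ is regular. This graph is therefore relatively closed, so $C\cap Y$ is regular at its points in $W$.

Let $(z,-u)\in Y^*\times Y$ be a Fréchet normal to $\Gamma\cap(Y\times Y^*)$. By (R), there are Fréchet normals $(z_j,-u_j)\in X^*\times Y$ to $\Gamma$, at points $(x_j,v_j|_Y)$, with $z_j|_Y\to z$ and $u_j\to u$. The bounded linear map $(x,v)\mapsto(x,v|_Y)$ sends $G\cap(W\times X^*)$ into $\Gamma$. Hence $(z_j,-u_j)\in\widehat N((x_j,v_j);G)$. Property (P) gives $\langle z_j|_Y,u_j\rangle\ge0$, so $\langle z,u\rangle\ge0$.

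By Theorem 3.7, the components of $C\cap W\cap Y$ are convex and relatively open.

*Step 2. A neighborhood independent of the section.* Choose $B(0,r_0)\subset W$ so that $C\cap F\cap B(0,r_0)$ lies in the component of $0$ in $C\cap W\cap F$. Put $\delta=r_0/(M+3)$ and $\kappa=1/(M+2)$.

Let $x,x'\in C\cap B(0,\delta)$ and $Y=F+\operatorname{span}\{x,x'\}$. Let $K$ be the component of $x$ in $C\cap W\cap Y$. Let $y$ minimize $\operatorname{dist}(\cdot,F)+\kappa\|\cdot-x\|$ over $\overline K$. Then $\kappa\|y-x\|\le\|x\|$, so $\|y\|<r_0$ and $y\in K$.

If $y\notin F$, the optimality condition gives $a+\kappa b+v|_Y=0$, where
$$v\in N(y),\qquad a,b\in Y^*,\qquad\|a\|=1,\quad a|_F=0,\quad\|b\|\le1 .$$
Then (3.10) yields $1-\kappa\le\|v\|\le M\kappa$, which is false. So $y\in F$, and hence $0\in K$. The same argument applies to $x'$. Thus $x'\in K$ and $[x,x']\subset C$. □

In a reflexive space, one interior point of a connected set can replace the compactness assumption.

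**Theorem 3.9.** *Let $C$ be a closed connected set with nonempty interior in a reflexive Banach space. Then $C$ is convex if and only if it is regular and $\partial^2_M\delta_C$ is PSD. The last condition may be replaced by* (P).

*Proof.* Necessity follows from Proposition 2.2. Assume regularity and (P), and let $U$ be a component of $\operatorname{int}C$. It suffices to prove (3.10) around each boundary point accessible from $U$. Indeed, Theorem 3.8 then makes $C$ locally convex at those points, and $U$ is convex by Lemma 3.6. As in Step 2 of Theorem 3.7, $\overline U$ is open in $C$, so $C=\overline U$.

Let the accessible boundary point be $0$. There are a unit vector $e_0$ and numbers $\rho\in(0,1/2)$, $r>0$ such that
$$\overline B(0,r)\cap\bigcup_{t>0}tB(e_0,2\rho)\subset\operatorname{int}C .$$
Put $\varepsilon=\rho/12$. Regularity gives $\langle v,e_0\rangle\le0$ on $N(0)$. By regularity at nearby points and weak sequential compactness, we may decrease $r$ so that
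$$\langle v,e_0\rangle\le\varepsilon\|v\|\qquad\text{for } (x,v)\in G,\ \|x\|\le r.\tag{3.11}$$

We claim that $\langle v,e\rangle\le0$ whenever $e\in\overline B(e_0,\varepsilon)$, $(x,v)\in G$, and $\|x\|<\rho r/16$. The claim gives $\varepsilon\|v\|\le-\langle v,e_0\rangle$, which is (3.10) with $F=\mathbb Re_0$.

Suppose the claim fails for some $e$ and $(x_0,v_0)$. Let $D=\bigcup_{t>0}tB(e,\rho)$ and
$$h(x)=\inf\{s\in\mathbb R:\ x+se\in D\},\qquad g(x)=h(x)+\tfrac18\|x\| .$$
The function $h$ is sublinear and $1/\rho$-Lipschitz, with $h(x+se)=h(x)-s$. It is nonnegative outside $D$, and hence on $\partial C\cap\overline B(0,r)$. Since $\|e\|\le2$, every subgradient $x^*$ of $g$ satisfies
$$\langle x^*,e\rangle\le-\tfrac34,\qquad\|x^*\|\le2/\rho.\tag{3.12}$$

We have $g(x_0)<r/8$. Choose $\mu>0$ such that
$$\Psi(x,v)=g(x)+\mu\frac{\|v\|}{\langle v,e\rangle}$$
satisfies $\Psi(x_0,v_0)<r/8$. The graph $G$ is norm closed by regularity. On its closed subset defined by $\|x\|\le r$ and $\langle v,e\rangle\ge1/2$, we have $\Psi(x,v)\ge\|x\|/8$. Since $\Psi$ is invariant under positive scaling of $v$, there is a minimizing sequence on this subset with $\langle v,e\rangle=1$.

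For small $\eta>0$, Ekeland's principle therefore gives $(x_1,v_1)\in G$ with $\|x_1\|<r$ and $|\langle v_1,e\rangle-1|\le2\eta$ that locally minimizes $\Psi+\eta\|\cdot-(x_1,v_1)\|$ on $G$. Apply the Lipschitz case of (F2) in the reflexive space $X\times X^*$. We obtain a Fréchet normal $(z,-u)$ to $G$, a point $(x_2,v_2)$ as close to $(x_1,v_1)$ as we wish, and $(x^*,q)\in\widehat\partial\Psi(x_2,v_2)$ such that
$$\|z+x^*\|\le2\eta,\qquad\|u-q\|\le2\eta .$$
Here $x^*\in\partial g(x_2)$ and $q=-\lambda(e-\theta\xi)$, where
$$\|\xi\|\le1,\qquad\theta=\frac{\langle v_2,e\rangle}{\|v_2\|},\qquad\lambda=\frac{\mu}{\theta\langle v_2,e\rangle}.$$
By (3.11), $\langle v_1,e\rangle\le2\varepsilon\|v_1\|$. So we can arrange that $0<\theta\le3\varepsilon$ and $\lambda\ge\mu$. Now (3.12) gives
$$\lambda^{-1}\langle z,u\rangle=\langle x^*,e-\theta\xi\rangle+O(\eta)\le-\tfrac34+\tfrac12+O(\eta).$$
For small $\eta$, this contradicts (P). □

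### 3.5. The role of the hypotheses

**Example 3.10** (regularity, and connectedness of the smooth part). Let $C$ be the union of two externally tangent closed disks. At the contact point, $\widehat N=\{0\}$ and $N$ is a line. The graph $G$ is the union of the normal graphs of the two disks. A Fréchet normal to a union is a Fréchet normal to each member containing the base point, so (P) holds. The set is connected and semialgebraic, but it is not locally convex.

A polyhedral example is $C=\{\zeta\in\mathbb C:\operatorname{Re}\zeta^3\ge0\}$, a union of three sectors. Along each of its three boundary lines, away from the origin, $C$ lies always on the same side. So near any $(x,v)\in G$ with $v\ne0$, the graph $G$ coincides with the normal graph of a half-plane. At $v=0$, the inequality in (P) holds for every closed set. Indeed, $(z,-u)\in\widehat N((x,0);G)$ implies $z\in\widehat N(x)$, so $(x,tz)\in G$ for $t\ge0$, and hence $\langle z,u\rangle\ge0$. Thus $C$ has (P).

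**Example 3.11** (definability). Let $\Omega\subset\mathbb R^n$ be any closed set. Form $C$ by adding a countable subset of $\mathbb R^n\setminus\Omega$ whose set of accumulation points is $\partial\Omega$. Then $N(x)=\mathbb R^n$ at every boundary point of $C$. A Fréchet normal $(z,-u)$ to $G$ has $u=0$ over boundary points and $z=0$ over interior points, so (P) holds. If $\Omega$ is a circle, $C$ is not even a countable union of convex sets. If $\Omega$ is an annulus, $\operatorname{int}C$ is connected and nonconvex.

**Example 3.12** (compactness or an interior point). Let $C=\{\chi_{[0,t]}:0\le t\le1\}\subset L^2[0,1]$. For every $v\in L^2$, we have $\langle v,\chi_{[s,t]}\rangle=o(\|\chi_{[s,t]}\|)$ as $t-s\downarrow0$. Hence $\widehat G=G=C\times L^2$. So $C$ is regular and $\partial^2\delta_C$ is PSD. Yet $C$ is a compact arc containing no nondegenerate segment.

**Example 3.13** (the Asplund property). Every non-Asplund space contains a nonempty proper closed epi-Lipschitzian set with $N(x)=\{0\}$ at all its points [17, Example 2.19]. This set is regular, and every value of $\partial^2\delta_C$ is zero. By the Hahn–Banach theorem, it is not locally convex at any boundary point. Thus Theorem 3.8 is valid precisely in Asplund spaces.

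## 4. Convexity of Functions

For constraint sets with empty interior, the sufficient condition in [7, Theorem 4.1] requires $C^{1,1}$ smoothness. In [7, Theorem 4.2], the positive semidefiniteness of $\partial^2(\varphi+\delta_C)$ appears only as a necessary condition. In finite dimensions it is also sufficient for regular data, and the convexity of $C$ becomes part of the conclusion.

**Theorem 4.1.** *Let $C\subset\mathbb R^n$ be closed, connected, and regular. Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz, with $\partial\varphi(x)=\widehat\partial\varphi(x)$ for all $x\in C$. Then $\partial^2(\varphi+\delta_C)$ is PSD if and only if $C$ is convex and $\varphi$ is convex on $C$.*

*Proof.* The "if" part follows from Proposition 2.2. For the converse, put $f=\varphi+\delta_C$. By regularity and the sum rule,
$$\partial f(x)=\widehat\partial f(x)=\partial\varphi(x)+N(x)\qquad(x\in C).$$
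For every $\varepsilon>0$, the multifunction $\varepsilon\partial f=\varepsilon\partial\varphi+N$ has closed graph and property (P).

Fix $(x_0,v_0)\in G$, $s_0\in\partial\varphi(x_0)$, and $p\in\mathbb R^n$. Lemma 3.1 gives
$$x_\varepsilon\in D[x_0,\,p-v_0-\varepsilon s_0]\qquad\text{with}\qquad p-x_\varepsilon\in\varepsilon\partial\varphi(x_\varepsilon)+N(x_\varepsilon).$$
Since $\partial\varphi$ is locally bounded, letting $\varepsilon\downarrow0$ yields (3.1) for $N(\cdot)$. By the converse part of Lemma 3.1, $C$ has (P). Theorem 3.7 shows that $C$ is convex.

Over $\operatorname{ri}C$, both subdifferentials of $f$ split into their counterparts in the affine hull of $C$ and the orthogonal complement of that hull. We may therefore work in the affine hull. There, $f$ is locally Lipschitz and regular on the open convex set $O=\operatorname{ri}C$, and $\partial f$ has (P) on $O$.

Fix a direction $u$. The function
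$$\psi(x)=-f'(x;u)=-\max\{\langle v,u\rangle:\ v\in\partial f(x)\}$$
is lower semicontinuous on $O$. Let $z\in\widehat\partial\psi(x)$, and let $v$ attain the maximum. For $(x',v')\in\operatorname{gph}\partial f$ with $x'$ near $x$,
$$-\langle v',u\rangle\ge\psi(x')\ge-\langle v,u\rangle+\langle z,x'-x\rangle-o(\|x'-x\|).$$
Thus $(z,u)$ is a Fréchet normal to $\operatorname{gph}\partial f$ at $(x,v)$, and (P) gives $\langle z,u\rangle\le0$. By the approximate mean value theorem [17, Theorem 3.49], $\psi$ is nonincreasing in the direction $u$.

So $f$ has a nondecreasing right derivative along every segment in $O$, and it is convex on $O$. By continuity, $\varphi$ is convex on $C$. □
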